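# On the Exact Cost of the Nyström Approximation in Spectral Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent for kernel machines can be accelerated by flattening the top $q$ eigenvalues of the Hessian. In practice the required eigenpairs are estimated from a Nyström subsample of $s$ points. The existing guarantee covers samples so large that the estimate is almost exact. It leaves open what happens when the level $q$ is raised further, and how much acceleration $s$ points can deliver.

We answer both questions for Matérn-type kernels, including the Laplace kernel, with uniform data on a torus of any dimension. The factor lost in the condition number is asymptotically a deterministic function of $q\log q/s$, which we identify together with its sharp behavior at zero and at infinity. Beyond $q\approx s/\log s$ the speed-up saturates. Its limiting value is optimal, constant included, among all preconditioners supported on the same sample.

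## 1 INTRODUCTION

Fitting a kernel model to $n$ points by gradient descent (GD) takes a number of iterations proportional to the condition number $\kappa_1=\lambda_1/\lambda_n$, where $\lambda_1\ge\dots\ge\lambda_n$ are the nonzero eigenvalues of the empirical covariance operator $\mathcal K$. Large-scale solvers such as EigenPro (Ma and Belkin, 2017) and FALKON (Rudi et al., 2017) therefore rely on preconditioning.

**Spectral preconditioning.** The spectral preconditioner of level $q$ lowers the first $q$ eigenvalues to $\lambda_q$. Preconditioned gradient descent (PGD) then has condition number $\kappa_q=\lambda_q/\lambda_n$.

**Nyström approximation.** Ma and Belkin (2019) build and store the preconditioner on a subsample of $s$ points. Call the resulting method nPGD and its condition number $\kappa_{s,q}$. Abedsoltan et al. (2024) proved that $\kappa_{s,q}\le(1+\varepsilon)^4\kappa_q$, at a fixed confidence level, once

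$$s\gtrsim(\lambda_q^*)^{-4}\varepsilon^{-4}\log^4n,\tag{1}$$

where $\lambda_q^*$ is the $q$-th population eigenvalue. For related Nyström methods with a ridge parameter, sufficient sample sizes are known in terms of effective dimensions (Bach, 2013; Rudi et al., 2017; Frangella et al., 2023; Epperly, 2026). These are upper bounds, and they do not determine $\kappa_{s,q}$.

We ask the reverse question. *Given $s$ points, what is $\kappa_{s,q}$ at each level $q\le s$, and which level is best?*

### 1.1 Main contribution

We determine $\kappa_{s,q}/\kappa_q$ asymptotically, at every growing level, for Matérn-type kernels on the torus. These have $\lambda_j^*\sim j^{-\alpha}$ with $\alpha>1$. Table 1 summarizes Theorem 1. Theorem 2 shows that no preconditioner supported on the sample improves on the last row.

**Table 1:** The three regimes, with $\theta=q\log q/s$. The constants $\nu_d,\chi$ and the function $\Phi$ are defined in Section 3.1.

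| Regime | $\kappa_{s,q}/\kappa_q$ | Source of the loss |
|---|---|---|
| $\theta\to0$ | $1+\nu_d\sqrt{2\theta}$ | a slightly undersampled region |
| $\theta$ of order one | $\Phi(\theta)$ | a partly depleted region |
| $\theta\to\infty$ | $\theta^\alpha/\chi$ | a hole in the sample |

The two extreme regimes have precedents. Sen and Virág (2013) found $\nu_1$ in the top eigenvalue of a Toeplitz matrix with independent entries, and the mechanism that produces an $L^4$ norm here is theirs. Holes govern the principal eigenvalue of the Laplacian among Poisson obstacles (Sznitman, 1998). They also govern the $L^2$ recovery of Sobolev functions from random points, for which Krieg and Sonnleitner (2020) give the order of the error. On the torus our proof gives its exact constant.

**Organization:** Sections 2 and 3 set up the problem, and Section 4 states the results. Section 5 reduces them to a statement about one eigenvalue, which is proved in Section 6.

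## 2 PRELIMINARIES

**Notation:** We write $X\simeq Y$ if $X/Y\to1$ in probability, and "w.h.p." for "with probability tending to one". Constants $c,C>0$ may change between lines. Functions are real unless stated otherwise, and $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$. Fix $m>d/2$, let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and put

$$\alpha=2m/d,\qquad a(\xi)=(\omega_d|\xi|^d)^\alpha .$$

Since $2m>1$,

$$|a(\zeta+u)-a(\zeta)|\le C(|u|+|u|^{2m})(1+a(\zeta)).\tag{2}$$

**Sobolev spaces:** On $\mathbb R^d$ let $\mathcal E(g)=\int a|\hat g|^2$. On $\mathbb T_L=\mathbb R^d/L\mathbb Z^d$ let $\mathcal E(f)=\sum_\zeta a(\zeta)|c_\zeta|^2$, where $f=L^{-d/2}\sum_{\zeta\in L^{-1}\mathbb Z^d}c_\zeta e^{2\pi i\zeta\cdot x}$. In both cases $\|f\|_*^2=\|f\|_2^2+\mathcal E(f)$ defines the norm of $H^m$. We use the following standard facts, with constants uniform in $L\ge1$.

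- $H^m$ is an algebra, and $\|f\|_4+\|f\|_\infty\le C\|f\|_*$. Bounded sequences in $H^m(\mathbb R^d)$ have locally uniformly convergent subsequences.
- For $\psi\in C_c^\infty((-\frac12,\frac12)^d)$, multiplication by $\psi(\cdot/L)$ is bounded from $H^m(\mathbb T_L)$ to $H^m(\mathbb R^d)$ and in the opposite direction. This follows from the Leibniz rule and interpolation.
- If $g$ is Schwartz, or is compactly supported and in $H^m$, its $L$-periodization $g^L$ satisfies $\|g^L\|_2\to\|g\|_2$ and $\mathcal E(g^L)\to\mathcal E(g)$. The first case is a Riemann sum, and the second follows by mollification.

**Thresholding of quadratic forms:** Let $A,V$ be nonnegative quadratic forms such that $A+V$ is a squared Hilbert norm. Let $0\le Z\le1$ be the operator representing $V$ in that Hilbert space. Using the functional calculus of Pusz and Woronowicz (1975), define

$$(A\vee V)(f)=\langle f,\max(Z,1-Z)f\rangle_{A+V}.$$

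Put $h_t(x)=\max(x,t)$. If $A(f)=t\|f\|^2$ and $V(f)=\langle f,\mathcal Bf\rangle$, then $Z=\mathcal B(t+\mathcal B)^{-1}$, so $(A\vee V)(f)=\langle f,h_t(\mathcal B)f\rangle$.

## 3 PROBLEM SETUP

Let $X_n=\{x_1,\dots,x_n\}$ be i.i.d. uniform on $\mathbb T_1$. The Nyström sample $X_s=\{x_1',\dots,x_s'\}$ is given by $s$ distinct indices chosen independently of $X_n$, so it is also i.i.d. uniform. We consider kernels

$$K(x,y)=\sum_{k\in\mathbb Z^d}\hat K(k)e^{2\pi ik\cdot(x-y)},\qquad \hat K(k)=\hat K(-k)>0,\qquad\lim_{|k|\to\infty}a(k)\hat K(k)=1.\tag{3}$$

Up to a constant factor, which does not affect condition numbers, every periodized Matérn kernel has this form. The Laplace kernel has $m=(d+1)/2$. Gram matrices of distinct points are positive definite.

Let $\mathcal H$ be the RKHS of $K$, with norm $\|\cdot\|$. Define self-adjoint operators on $\mathcal H$ by

$$\langle f,\mathcal Tf\rangle=\int_{\mathbb T_1}f^2,\qquad\langle f,\mathcal Kf\rangle=\frac1n\sum_if(x_i)^2,\qquad\langle f,\mathcal K'f\rangle=\frac1s\sum_if(x_i')^2 .$$

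Their eigenvalues, in nonincreasing order, are $\lambda_j^*$, $\lambda_j$ and $\lambda_j'$. Counting lattice points gives $\lambda_j^*\sim j^{-\alpha}$. As in Abedsoltan et al. (2024),

$$\mathcal P_{s,q}=\lambda_q'\,h_{\lambda_q'}(\mathcal K')^{-1},\qquad\kappa_{s,q}=\kappa\big(\mathcal P_{s,q}^{1/2}\mathcal K\mathcal P_{s,q}^{1/2}\big),\tag{4}$$

where $\kappa$ is the ratio of the largest to the smallest nonzero eigenvalue.

### 3.1 Three variational problems

For a bounded symmetric set $S\subset\mathbb R^d$, let

$$\nu(S)=\sup\{\|g\|_4^2:\ \|g\|_2=1,\ \hat g=0\text{ off }S\},\qquad\nu_d=\nu(\{a\le1\}).\tag{5}$$

The bound $\|g\|_4^2\le\|g\|_\infty\|g\|_2$ gives $\nu(S)\le|S|^{1/2}$. Scaling gives $\nu(\{a\le b\})=b^{1/(2\alpha)}\nu_d$.

The second problem defines a Faber–Krahn constant:

$$\chi=\inf\{\mathcal E(g):\ g\in H^m(\mathbb R^d)\text{ compactly supported},\ \|g\|_2=1,\ |\{g\ne0\}|\le1\}.\tag{6}$$

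Such a $g$ has $|\hat g|\le1$, so at least half the mass of $|\hat g|^2$ lies outside the centered ball of volume $\frac12$. Hence $\chi>0$.

For a *profile* $v:\mathbb R^d\to[0,\infty)$, let $V_v(g)=\int vg^2$ and $\operatorname{Ent}(v)=\int j(v)$, where $j(v)=v\log v-v+1$. Put $\mathcal V_\theta=\{v:\operatorname{Ent}(v)\le\theta\}$ and

$$\Phi(\theta)=\sup_{v\in\mathcal V_\theta}\ \sup_{0\ne g\in H^m(\mathbb R^d)}\frac{\|g\|_2^2}{(\mathcal E\vee V_v)(g)}.\tag{7}$$

We have $\frac12-j(v)\le v\le2+j(v)$, and $\|g\|_\infty^2\le\eta\|g\|_2^2+C_\eta\mathcal E(g)$ for every $\eta>0$. Thus $\mathcal E+V_v$ is equivalent to $\|\cdot\|_*^2$, uniformly over $\mathcal V_\theta$. So $\Phi$ is well defined, finite and nondecreasing.

## 4 MAIN RESULT

**Theorem 1.** *Assume (3), and let $q\le s\le n$ tend to infinity with*

$$n(s-q+1)/s^2\to\infty.\tag{8}$$

*Put $\theta_s=q\log q/s$.*

*(i) If $\theta_s\to0$, then $\kappa_{s,q}/\kappa_q-1\simeq\nu_d\sqrt{2\theta_s}$.*

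*(ii) If $\theta_s\to\theta\in(0,\infty)$, then $\kappa_{s,q}/\kappa_q\simeq\Phi(\theta)$.*

*(iii) If $\theta_s\to\infty$, then $\kappa_{s,q}/\kappa_q\simeq\theta_s^\alpha/\chi$.*

For $q\le s/2$, condition (8) just says that $n/s\to\infty$. There is no upper limit on $n$.

**Theorem 2.** *Assume (3), $s\to\infty$ and $n/s\to\infty$. Let $\kappa_s^{\rm opt}$ be the infimum of $\kappa(\mathcal P^{1/2}\mathcal K\mathcal P^{1/2})$ over all positive definite operators*

$$\mathcal P=\mathcal I+\sum_{i,j\le s}B_{ij}\,K(x_i',\cdot)\otimes K(x_j',\cdot),$$

*where the symmetric matrix $B$ may depend on the whole dataset. Then*

$$\kappa_s^{\rm opt}\simeq\min_{q\le s}\kappa_{s,q}\simeq\kappa_{q_*},\qquad q_*=\lfloor\chi^{1/\alpha}s/\log s\rfloor .$$

**Corollary 3.** *$\Phi$ is continuous and greater than $1$ on $(0,\infty)$. Moreover $\Phi(\theta)-1\sim\nu_d\sqrt{2\theta}$ as $\theta\to0$, and $\Phi(\theta)\sim\theta^\alpha/\chi$ as $\theta\to\infty$.*

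### 4.1 Speed-up of nPGD over GD

In the setting of Theorem 1, nPGD matches PGD asymptotically if and only if $s/(q\log q)\to\infty$. For small $\varepsilon$, the sample size at which the loss equals $1+\varepsilon$ is

$$s\sim2\nu_d^2\,\varepsilon^{-2}\,q\log q,$$

whatever the smoothness of the kernel. Sen and Virág (2013) give $\nu_1=0.8288\ldots$. For the same kernels, (1) asks for order $q^{4\alpha}\varepsilon^{-4}\log^4n$ points.

The largest possible speed-up is

$$\kappa_1/\kappa_s^{\rm opt}\simeq\lambda_1^*\,\chi\,(s/\log s)^\alpha,$$

whereas (1) certifies at most order $s^{1/4}/\log n$. Every level in regime (iii) attains this optimum. A level slightly above the order $s/\log s$ therefore suffices, and higher levels only add storage and setup time.

For the Laplace kernel on the circle, $\mathcal E(g)=\pi^{-2}\|g'\|_2^2$, so $\chi=1$ and $q_*\sim s/\log s$. For the Laplace kernel with $d=3$, (6) is Rayleigh's clamped plate problem, in which the ball is optimal (Ashbaugh and Benguria, 1995). There $\chi^{1/\alpha}=2k^3/(9\pi)\approx4.28$, where $k$ is the first positive root of $\tan k=\tanh k$.

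## 5 PROOF OF MAIN RESULT

We first show that preconditioning barely moves the smallest eigenvalue (Lemmas 4 and 5). We then find the largest eigenvalue with $\mathcal T$ in place of $\mathcal K$ (Proposition 6), and finally return to $\mathcal K$.

**Lemma 4.** *Let $\beta=n\lambda_n/(s\lambda_q')$. The smallest nonzero eigenvalue of $\mathcal P_{s,q}^{1/2}\mathcal K\mathcal P_{s,q}^{1/2}$ lies in $[\lambda_n/(1+\beta),\lambda_n]$.*

*Proof.* Both $\mathcal K$ and $\mathcal P_{s,q}$ preserve $\mathcal H_n=\operatorname{span}\{K(x_i,\cdot)\}$, and $\mathcal K$ vanishes on its complement. The eigenvalue is thus the minimum of $\langle f,\mathcal Kf\rangle/\langle f,\mathcal P_{s,q}^{-1}f\rangle$ over $\mathcal H_n$. Since $X_s\subset X_n$, we have $s\mathcal K'\le n\mathcal K$. Hence, on $\mathcal H_n$,

$$\mathcal I\le\mathcal P_{s,q}^{-1}\le\mathcal I+\mathcal K'/\lambda_q'\le(1+\beta)\mathcal K/\lambda_n.\qquad\square$$

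**Lemma 5.** *(a) For every dataset and every $j$, we have $\lambda_j,\lambda_j'\le Cj^{-\alpha}$.*

*(b) Let $q\to\infty$. Then $\lambda_q'\simeq q^{-\alpha}$ if $q/s\to0$, and $\lambda_q\simeq q^{-\alpha}$ if $q/n\to0$.*

*(c) Under (8), $\beta\to0$ in probability.*

*Proof.* (a) Split the series (3) at the largest centered ball containing at most $j/2$ lattice points. The normalized Gram matrix becomes a sum of two positive semidefinite matrices, one of rank at most $j/2$ and one of trace at most $Cj^{1-\alpha}$. Apply Weyl's inequality.

(b) Put $t=\lambda_q^*$ and $Y=(\mathcal T+t)^{-1/2}(\mathcal K'-\mathcal T)(\mathcal T+t)^{-1/2}$. For every $x$,

$$\|(\mathcal T+t)^{-1/2}K(x,\cdot)\|^2=\sum_k\frac{\hat K(k)}{\hat K(k)+t}\le Cq .$$

Hence $\mathbb E\|Y\|_{\rm HS}^2\le Cq^2/s=o(q)$. For fixed $\eta\in(0,1)$, w.h.p. at most $\ell=\lfloor\eta q\rfloor$ eigenvalues of $Y$ exceed $\eta$ in modulus. By the min–max principle,

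$$(1-\eta)\lambda^*_{q+\ell}-\eta t\le\lambda_q'\le(1+\eta)\lambda^*_{q-\ell}+\eta t .$$

Let $\eta\to0$. The proof for $\lambda_q$ is the same.

(c) Put $r^d=\eta(s-q+1)/s^2$. The expected number of points of $X_s$ with a neighbor within distance $r$ is at most $\omega_d\eta(s-q+1)$. So with probability at least $1-\omega_d\eta$, some $q$ of the points are $r$-separated. Let $G_0$ be their Gram matrix.

Interpolate values $u\in\mathbb R^q$ at these points by disjoint smooth bumps of radius $r/2$. The interpolant has squared $H^k$ norm at most $C_kr^{d-2k}|u|^2$ for integers $k\ge0$, and hence also for $k=m$. The minimum norm interpolant is no larger, so $u^\top G_0^{-1}u\le Cr^{d-2m}|u|^2$. Interlacing gives $s\lambda_q'\ge cr^{2m-d}$. Together with (a),

$$\beta\le C\Big(\frac{s^2}{\eta\,n(s-q+1)}\Big)^{\alpha-1}\to0.\qquad\square$$

Define

$$\Lambda=\sup_{f\ne0}\frac{\langle f,\mathcal Tf\rangle}{\langle f,\mathcal P_{s,q}^{-1}f\rangle},\qquad\Lambda_0=\sup_{f\ne0,\ f|_{X_s}=0}\frac{\langle f,\mathcal Tf\rangle}{\|f\|^2}.\tag{9}$$

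Here $\Lambda$ is the top eigenvalue of $\mathcal P_{s,q}^{1/2}\mathcal T\mathcal P_{s,q}^{1/2}$, and $\Lambda_0$ is the squared worst-case $L^2$ error of kernel interpolation on $X_s$. Functions vanishing on $X_s$ are fixed by $\mathcal P_{s,q}$, so $\Lambda_0\le\Lambda$.

**Proposition 6.** *Let $q\le s$ tend to infinity. In the three regimes of Theorem 1, respectively,*

*(i) $\Lambda/\lambda_q^*-1\simeq\nu_d\sqrt{2\theta_s}$;*

*(ii) $\Lambda/\lambda_q^*\simeq\Phi(\theta)$;*

*(iii) $\Lambda\simeq\Lambda_0\simeq\chi^{-1}(\log s/s)^\alpha$.*

*Proof of Theorem 1.* Put $p=q$ in regimes (i) and (ii), and $p=s/\log s$ in regime (iii). Then $\delta_n=\sqrt{p\log p/n}\to0$. Lemma 8(a) below, applied to $X_n$ through the rescaling (11), shows that w.h.p.

$$|\langle f,(\mathcal K-\mathcal T)f\rangle|\le C\delta_n\langle f,(\mathcal T+p^{-\alpha})f\rangle\quad\text{for all }f\in\mathcal H.\tag{10}$$

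We have $\mathcal P_{s,q}\le\mathcal I$, and $\Lambda\ge cp^{-\alpha}$ w.h.p. by Proposition 6. So the top eigenvalue in (4) is $(1+O_P(\delta_n))\Lambda$. By Lemma 4,

$$\kappa_{s,q}/\kappa_q=\big(1+O_P(\delta_n+\beta)\big)\,\Lambda/\lambda_q .$$

Parts (ii) and (iii) follow from Lemma 5 and Proposition 6, noting that $\log q\sim\log s$ in (iii).

In regime (i), (10) also gives $\lambda_q/\lambda_q^*=1+O_P(\delta_n)$. Lemma 5(a,b) gives $\beta=O_P(n^{1-\alpha}q^\alpha/s)=O_P(q/s)$. Both $\delta_n$ and $q/s$ are $o(\sqrt{\theta_s})$, which proves (i). $\square$

*Proof of Theorem 2.* Put $p=s/\log s$. Lemma 5(b) gives $\kappa_{q_*}\simeq p^{-\alpha}/(\chi\lambda_n)$. By Theorem 1(iii), the level $q=\lfloor s/2\rfloor$ attains this value. Since every $\mathcal P_{s,q}$ is admissible, it remains to bound $\kappa_s^{\rm opt}$ from below.

An admissible $\mathcal P$ preserves $\mathcal H_n$ and fixes all functions vanishing on $X_s$. By (10) and Proposition 6(iii), the top eigenvalue of $\mathcal P^{1/2}\mathcal K\mathcal P^{1/2}$ is at least $(1-o_P(1))p^{-\alpha}/\chi$, uniformly in $\mathcal P$.

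For the smallest eigenvalue, randomly relabel the data so that the Nyström indices are uniform and independent of $X_n$. Let $u$ be a unit eigenvector of the Gram matrix $G$ of $X_n$ with eigenvalue $n\lambda_n$. Obtain $y$ from $u$ by setting the Nyström coordinates to zero, so that $\mathbb E(1-|y|^2)=s/n$. The function $f\in\mathcal H_n$ with values $y$ is fixed by $\mathcal P$, and

$$\frac{\langle f,\mathcal Kf\rangle}{\|f\|^2}=\frac{|y|^2/n}{y^\top G^{-1}y}\le\frac{\lambda_n|y|^2}{(u^\top y)^2}=\frac{\lambda_n}{|y|^2}.$$

The smallest nonzero eigenvalue is therefore at most $(1+o_P(1))\lambda_n$, again uniformly in $\mathcal P$. $\square$

*Proof of Corollary 3.* Let $t_k\in(0,\infty)$ converge in $[0,\infty]$. Take $s=\lceil q\log q/t_k\rceil$ and $n=s^3$. By Theorem 1(ii), we can choose $q\ge k$ so large that $q\le s$, that $|\theta_s/t_k-1|\le1/k$, and that

$$\mathbb P\big(|\kappa_{s,q}/\kappa_q-\Phi(t_k)|>\min(t_k,1)/k\big)\le1/k .$$

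Theorem 1, applied to this diagonal sequence, gives continuity and both asymptotic formulas. Monotonicity then gives $\Phi>1$. $\square$

## 6 FROM LOCAL FLUCTUATIONS TO THE TOP EIGENVALUE

### 6.1 Rescaling and localization

For a parameter $p\to\infty$, put $L=p^{1/d}$, $N=s/p$ and $\vartheta=(\log p)/N$. On $\mathbb T_L$ let $\mu=N^{-1}\sum_i\delta_{Lx_i'}$. Write $\mu_z$ for its periodic extension to $\mathbb R^d$, translated by $-z$. For $f\in\mathcal H$, the function $\tilde f=p^{-1/2}f(\cdot/L)$ satisfies

$$\langle f,\mathcal Tf\rangle=\|\tilde f\|_2^2,\qquad\langle f,\mathcal K'f\rangle=\mu(\tilde f^2),\qquad p^{-\alpha}\|f\|^2=\mathcal E(\tilde f)+o(1)\|\tilde f\|_*^2 .\tag{11}$$

The $o(1)$ is uniform in $f$, because $|1/\hat K(k)-a(k)|\le\eta a(k)+C_\eta$ for every $\eta>0$.

We localize with a sliding window, as in the IMS formula for Schrödinger operators. Fix $\phi\in C_c^\infty((-1,1)^d)$ with $\|\phi\|_2=1$. For $R\ge1$ and $f\in H^m(\mathbb T_L)$, let $\phi_R=R^{-d/2}\phi(\cdot/R)$ and $f_z=\phi_Rf(\cdot+z)$. Parseval's identity in $z$ gives, for Borel $b\ge0$,

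$$\int_{\mathbb T_L}\int b\,|\hat f_z|^2\,d\xi\,dz=\sum_\zeta|c_\zeta|^2\,(b*|\hat\phi_R|^2)(\zeta).\tag{12}$$

With (2) and Fubini's theorem, this yields

$$\int\|f_z\|_2^2dz=\|f\|_2^2,\qquad\int\mu_z(f_z^2)dz=\mu(f^2),\qquad\int\mathcal E(f_z)dz\le\mathcal E(f)+\frac CR\|f\|_*^2 .\tag{13}$$

For bounded $\varphi$ supported in a cube of side less than $L$, independence gives

$$\mathbb E\,e^{N\mu_z(\varphi)}=\Big(1+\frac1p\int(e^\varphi-1)\Big)^s\le\exp\Big(N\int(e^\varphi-1)\Big).\tag{14}$$

This limits the local profiles that can occur. The next lemma shows that profiles of entropy below $\vartheta$ do occur.

**Lemma 7.** *Fix a cube $Q\subset\mathbb R^d$.*

*(a) Suppose a set $\mathcal A_p$ of point configurations in $Q$ has probability at least $p^{\gamma-1}$ under the Poisson process of intensity $N$, for a fixed $\gamma\in(0,1)$. Then w.h.p. the atoms of some $\mu_z$ in $Q$ form a configuration in $\mathcal A_p$.*

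*(b) Let $v_p$ equal $1$ off $Q$ and take values in a fixed compact subset of $(0,\infty)$, with $\limsup\operatorname{Ent}(v_p)/\vartheta<1$. Fix $\varphi_1,\dots,\varphi_k\in C_c(\mathbb R^d)$. Then w.h.p. some $z$ satisfies $|\mu_z(\varphi_i)-\int v_p\varphi_i|\le CN^{-1/2}$ for all $i$.*

*Proof.* (a) Take $J=\lfloor p^{1-\gamma/2}\rfloor$ disjoint translates of $Q$. They occupy a fraction $u\to0$ of $\mathbb T_L$. The total variation distance between $\operatorname{Bin}(s,u)$ and $\operatorname{Poi}(su)$ is at most $u$ (Barbour and Hall, 1984). At this cost we may replace the sample in these cubes by a Poisson process, which makes the cubes independent. The failure probability is at most $u+\exp(-Jp^{\gamma-1})\to0$.

(b) Enlarge $Q$ to contain the supports of the $\varphi_i$. Under the Poisson process of intensity $Nv_p$, the required inequalities have probability at least $\frac34$ by Chebyshev's inequality. The log-likelihood ratio against intensity $N$ has mean $N\operatorname{Ent}(v_p)$ and variance

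$$N\int v_p\log^2v_p\le CN\operatorname{Ent}(v_p)\le C\log p .$$

So under intensity $N$ the inequalities have probability at least $\frac12\exp(-N\operatorname{Ent}(v_p)-C\sqrt{\log p})$. Since $N\vartheta=\log p$, part (a) applies. $\square$

### 6.2 Small levels

**Lemma 8.** *Suppose $\vartheta\to0$. Put $\tau=\sqrt{2\vartheta}$ and $W(f)=\mu(f^2)-\|f\|_2^2$.*

*(a) W.h.p., $|W(f)|\le C\tau\|f\|_*^2$ for all $f\in H^m(\mathbb T_L)$.*

*(b) Let $S$ be a compact subset of a bounded symmetric open set $S'$. Uniformly over $f$ with frequencies in $S$, we have $|W(f)|\le(\nu(S')+o_P(1))\tau\|f\|_2^2$.*

*(c) Let $b>0$. Some $f\ne0$ with frequencies in $\{a\le b\}$ satisfies $-W(f)\ge(b^{1/(2\alpha)}\nu_d-o_P(1))\tau\|f\|_2^2$.*

*Proof.* Write $w_z=\mu_z-dx$. We claim that for fixed $R,\eta>0$, w.h.p.

$$|w_z(g^2)|\le\tau\big(\|g\|_4^2+\eta\|g\|_*^2\big)\quad\text{for all }z\text{ and all }g\in H^m\text{ supported in }[-R,R]^d.\tag{15}$$

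After increasing $R$ by one, it suffices to treat the $O(p)$ integer points $z\in[0,L)^d$. Let $Q=[-R-1,R+1]^d$, and let $\varphi$ be supported in $Q$ with $\|\varphi\|_2\le1$ and $\|\varphi\|_\infty\le B$. Apply (14) to $\pm\tau\varphi$ and use $N\tau^2=2\log p$ to get

$$\mathbb P\big(\max_z|w_z(\varphi)|>t\tau\big)\le Cp^{\,1+\exp(\tau B)-2t}.\tag{16}$$

Let $(e_j)_{j\ge1}$ be the real trigonometric orthonormal basis of $L^2(Q)$, ordered by frequency. It is uniformly bounded. By (16), w.h.p. $|w_z(e_j)|\le(2+\log j)\tau$ for all $j$ and $z$.

If $\|g\|_*=1$, the coefficients of $g^2=\sum b_je_j$ satisfy $\sum j^\alpha b_j^2\le C_R$, since $H^m$ is an algebra. By Cauchy–Schwarz, the terms with $j>J$ contribute at most $\eta\tau/2$ to $|w_z(g^2)|$, for a suitable $J=J(R,\eta)$. The remaining part of $g^2$ has $L^2$ norm at most $\|g\|_4^2$. On the unit sphere of $\operatorname{span}(e_1,\dots,e_J)$, a finite net and (16) give $\max_z|w_z|\le(1+o_P(1))\tau$. This proves (15).

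By (13), $W(f)=\int w_z(f_z^2)dz$. Part (a) follows from (15) with $R=\eta=1$.

For (b), split $f_z=g_z+r_z$ with $\hat g_z=\mathbf 1_{S'}\hat f_z$. By (12), $\int\|r_z\|_*^2dz\le\epsilon_R^2\|f\|_2^2$, where $\epsilon_R\to0$ as $R\to\infty$. Minkowski's inequality gives

$$\int\|f_z\|_4^2dz\le\big(\nu(S')^{1/2}+C\epsilon_R\big)^2\|f\|_2^2 .$$

Also $\int\|f_z\|_*^2dz\le C_S\|f\|_2^2$. Integrate (15), and let $R\to\infty$ and $\eta\to0$.

For (c), fix a small $\eta>0$. Choose $g$ with $\|g\|_2=1$, $\hat g\in C_c^\infty(\{a<b\})$ and $\|g\|_4^2\ge b^{1/(2\alpha)}\nu_d-\eta$. Choose $g_0\in C_c^\infty$ with $\|g-g_0\|_*\le\eta$. The profile

$$v_p=1-(1-\eta)\tau g_0^2/\|g_0\|_4^2$$

has $\operatorname{Ent}(v_p)\sim(1-\eta)^2\vartheta$. Since $N^{-1/2}=o(\tau)$, Lemma 7(b) gives w.h.p. a point $z$ with $w_z(g_0^2)=-(1-\eta+o(1))\tau\|g_0\|_4^2$. Let $f$ and $f_0$ be the periodizations of $g(\cdot-z)$ and $g_0(\cdot-z)$. Then $W(f_0)=w_z(g_0^2)$, and (a) with polarization gives $|W(f)-W(f_0)|\le C\eta\tau$. Let $\eta\to0$. $\square$

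The next lemma is deterministic. It shows that, to first order, thresholding only sees the deficit on the leading eigenspace.

**Lemma 9.** *Let $T$ and $T'=T+E$ be compact positive semidefinite operators, with $q$-th eigenvalues $1$ and $\lambda'$. Put $|f|^2=\langle f,(T+1)f\rangle$, and assume $|\langle f,Ef\rangle|\le\delta|f|^2$ for all $f$. Let $\mathcal H_J$ be the spectral subspace of $T$ for an interval $J$. Fix $\eta\in(0,\frac14)$ and set*

$$\sigma=\sup_{f\in\mathcal H_{[1-\eta,1+\eta]}}\frac{|\langle f,Ef\rangle|}{\|f\|^2},\qquad D(t)=\sup_{f\in\mathcal H_{[t,\infty)}}\frac{(-\langle f,Ef\rangle)_+}{\langle f,Tf\rangle},\qquad\Gamma=\sup_f\frac{\langle f,Tf\rangle}{\langle f,h_{\lambda'}(T')f\rangle}.$$

*Suppose $D(1+\eta)>0$ and $\delta$ is small enough in terms of $\eta$. Then, with $C=C(\eta)$,*

$$|\lambda'-1|\le\sigma+C\delta^2,\qquad D(1+\eta)-C\delta^2\le\Gamma-1\le D(1-2\eta)+C\delta^2 .$$

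*Proof.* We have $|\langle f,Eg\rangle|\le\delta|f||g|$ and $|f|^2\le2\langle f,(T'+1)f\rangle$. Also $\sigma\le3\delta$, and $D(t)\le3\delta$ for $t\ge\frac12$.

In the span of the first $q$ eigenvectors of $T$, write $f=f_0+f_1$ with $f_0\in\mathcal H_{[1,1+\eta]}$ and $f_1\in\mathcal H_{(1+\eta,\infty)}$. Then

$$\langle f,(T'-1)f\rangle\ge(\eta/3-\delta)|f_1|^2-2\delta|f_0||f_1|-\sigma\|f_0\|^2\ge-(\sigma+C\delta^2)\|f\|^2 .$$

The same argument applies to $1-T'$ on the complement of the first $q-1$ eigenvectors. The min–max principle gives the bound on $\lambda'$. In particular $|\lambda'-1|\le\eta/2$.

Next we use the argument of Davis and Kahan (1970). Let $(A,B)$ be $(T,T')$ or $(T',T)$, and let $t\in[\frac12,2]$. Put $\Pi=\mathbf 1_{[t+\eta/2,\infty)}(A)$, $\Pi'=\mathbf 1_{[0,t]}(B)$ and $X=\Pi\Pi'$. Inverting $A$ on the range of $\Pi$, we have $X=A^{-1}XB\pm A^{-1}\Pi E\Pi'$. The first term has norm at most $\frac t{t+\eta/2}\|X\|$, and the second at most $C\delta$. Hence

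$$\|\Pi\Pi'\|\le C\delta.\tag{17}$$

For the lower bound on $\Gamma$, take $f\in\mathcal H_{[1+\eta,\infty)}$. Since $h_{\lambda'}(T')\le T'+2\cdot\mathbf 1_{[0,1+\eta/2]}(T')$, (17) gives

$$\langle f,h_{\lambda'}(T')f\rangle\le(1+C\delta^2)\langle f,Tf\rangle+\langle f,Ef\rangle .$$

Optimizing over $f$ proves the bound.

For the upper bound, write $f=f_1+f_2$ with $f_1=\mathbf 1_{[1-\eta,\infty)}(T')f$. Put $x^2=\langle f_1,T'f_1\rangle$ and $y=\|f_2\|$. Then $|f_1|\le Cx$, $|f_2|\le Cy$ and $\langle f,h_{\lambda'}(T')f\rangle\ge x^2+\lambda'y^2$. By (17), $r=\mathbf 1_{[0,1-2\eta]}(T)f_1$ satisfies $|r|\le C\delta x$. With $D=D(1-2\eta)$, it follows that

$$-\langle f_1,Ef_1\rangle\le D\langle f_1,Tf_1\rangle+C\delta^2x^2\le(D+C\delta^2)x^2 .$$

Therefore

$$\begin{aligned}\langle f,Tf\rangle&\le(1+D+C\delta^2)x^2+C\delta xy+(1-\eta+C\delta)y^2\\&\le(1+D+C\delta^2)x^2+(1-\eta/2)y^2 .\end{aligned}$$

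Since $\lambda'\ge1-\eta/2$, the bound follows. $\square$

*Proof of Proposition 6(i).* Take $p=q$, so that $\vartheta=\theta_s$. Apply Lemma 9 to $T=\mathcal T/\lambda_q^*$ and $T'=\mathcal K'/\lambda_q^*$, for which $\Lambda/\lambda_q^*=\lambda'\Gamma$. By (11) and Lemma 8(a), we may take $\delta=C\tau$ w.h.p.

The reciprocal of the eigenvalue of $T$ at the rescaled frequency $\zeta$ is $a(\zeta)+o(1)(1+a(\zeta))$. So, for large $q$:

- $\mathcal H_{[1-\eta,1+\eta]}$ has frequencies in the shell $\{|a-1|\le2\eta\}$, which has volume $O(\eta)$;
- $\mathcal H_{[1-2\eta,\infty)}$ has frequencies in $\{a\le1+4\eta\}$;
- $\mathcal H_{[1+\eta,\infty)}$ contains every function with frequencies in $\{a\le1-\eta\}$.

By Lemma 8(b,c), $\sigma\le(O(\sqrt\eta)+o_P(1))\tau$, and both $D(1+\eta)$ and $D(1-2\eta)$ equal $(\nu_d+O(\eta)+o_P(1))\tau$. Thus $\lambda'\Gamma=1+(\nu_d+O(\sqrt\eta)+o_P(1))\tau$. Let $\eta\to0$. $\square$

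### 6.3 Large levels

We identify a profile $v$ with the measure $v\,dx$, and we use vague convergence, that is, convergence against $C_c(\mathbb R^d)$. The next lemma is a functional Erdős–Rényi law of the kind proved by Deheuvels and Mason (1992). We give a proof of the version needed here, with all samples realized on one probability space.

**Lemma 10.** *Suppose $\vartheta\to\theta\in(0,\infty)$. Every subsequence has a further subsequence along which, almost surely:*

*(L1) for every choice of points $z_p$, the sequence $\mu_{z_p}$ is relatively compact and its limit points lie in $\mathcal V_\theta$;*

*(L2) every $v\in\mathcal V_\theta$ is the limit of $\mu_{z_p}$ for some choice of $z_p$.*

*Proof.* For $\varphi\in C_c$, (14) and a union bound over the integer points of $[0,L)^d$ give

$$\max_z\mu_z(\varphi)\le\theta+\int(e^\varphi-1)+o_P(1).$$

Take a countable family of $\varphi$ that is uniformly dense among the continuous functions supported in each cube $[-k,k]^d$. Along a diagonal subsequence, the error terms for this family tend to zero almost surely.

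For integer $z_p$, the measures $\mu_{z_p}$ are then locally bounded. Each limit point $\mu_\infty$ satisfies $\sup_{\varphi\in C_c}[\mu_\infty(\varphi)-\int(e^\varphi-1)]\le\theta$. By the dual formula for relative entropy, this supremum is $\operatorname{Ent}(v)$ if $\mu_\infty=v\,dx$, and is infinite otherwise. Arbitrary $z_p$ lie within bounded distance of integer points, and $\mathcal V_\theta$ is translation invariant. This gives (L1).

Each $v\in\mathcal V_\theta$ is the limit of the profiles

$$v_k=1+(1-1/k)(\min(v,k)-1)\mathbf 1_{[-k,k]^d}.$$

These take values in $[1/k,k]$, and $\operatorname{Ent}(v_k)<\theta$ by convexity. The vague topology is separable and metrizable, so countably many such profiles are dense in $\mathcal V_\theta$. Since $N\to\infty$, Lemma 7(b) shows that the distance from each of them to the set $\{\mu_z\}_z$ tends to zero in probability. A further diagonal subsequence gives (L2). $\square$

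To prove convergence in probability, it now suffices to prove deterministic convergence under (L1) and (L2).

**Lemma 11.** *Assume (L1). If $f_p\in H^m(\mathbb T_L)$ satisfy $\|f_p\|_2=1$ and $\mu(f_p^2)\to0$ along a subsequence, then $\liminf\mathcal E(f_p)\ge\chi\theta^{-\alpha}$ along it.*

*Proof.* We may assume $\mathcal E(f_p)\to e_0<\infty$. Choose $b_p\to\infty$ with $b_p\mu(f_p^2)\to0$, and fix $R$. By (13), there is a $z_p$ at which the window of $f_p$, normalized to $\|g_p\|_2=1$, satisfies

$$\mathcal E(g_p)+b_p\mu_{z_p}(g_p^2)\le e_0+C(1+e_0)/R+o(1).$$

The $g_p$ are supported in $[-R,R]^d$. Along a subsequence, $g_p\to g$ uniformly and weakly in $H^m$, and $\mu_{z_p}\to v\in\mathcal V_\theta$. Then $\|g\|_2=1$ and $\int vg^2=0$. Since $j(0)=1$,

$$|\{g\ne0\}|\le|\{v=0\}|\le\operatorname{Ent}(v)\le\theta .$$

Rescaling (6) gives $\chi\theta^{-\alpha}\le\mathcal E(g)\le e_0+C(1+e_0)/R$. Let $R\to\infty$. $\square$

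*Proof of Proposition 6(iii).* Take $p=s/\log s$, so that $\vartheta\to1$ and $q/p\to\infty$. For $\eta\in(0,1)$ we have $\mathcal P_{s,q}^{-1}\ge(1-\eta)\mathcal I+\eta\mathcal K'/\lambda_q'$. By Lemma 5(a) and (11),

$$\frac1{p^\alpha\Lambda}\ge\inf_{\|f\|_2=1}\Big[(1-\eta-o(1))\mathcal E(f)+c\eta(q/p)^\alpha\mu(f^2)\Big]-o(1).$$

Along any subsequence on which the infimum is bounded, near-minimizers have $\mu(f^2)\to0$. Lemma 11, followed by $\eta\to0$, gives $p^\alpha\Lambda\le\chi^{-1}+o_P(1)$.

Conversely, choose a compactly supported $g\in H^m$ with $\|g\|_2=1$ and $\mathcal E(g)\le\chi+\eta$, such that $U=\{g\ne0\}$ has $|U|<1$. A Poisson process of intensity $N$ misses $U$ with probability $p^{-|U|+o(1)}$. By Lemma 7(a), w.h.p. some translate of $g^L$ vanishes on the rescaled sample. Then (11) gives $p^\alpha\Lambda_0\ge(\chi+\eta)^{-1}-o(1)$. Since $\Lambda_0\le\Lambda$, the claim follows. $\square$

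### 6.4 Critical levels

In this regime the sample is not a small perturbation of the population, and thresholding is not a local operation. We handle it by expanding in resolvents, which can be localized.

*Proof of Proposition 6(ii).* Take $p=q$. Passing to subsequences, assume (L1), (L2) and, by Lemma 5(b), $q^\alpha\lambda_q'\to1$. Write $\mu$ also for the form $f\mapsto\mu(f^2)$, and let $A_p(\tilde f)=\lambda_q'\|f\|^2$. By (11), $A_p=\mathcal E+o(1)\|\cdot\|_*^2$ and

$$\Lambda/\lambda_q'=\sup_f\|f\|_2^2/(A_p\vee\mu)(f).$$

We show that this tends to $\Phi(\theta)$.

*Step 1: coercivity.* For large $p$,

$$c\|f\|_*^2\le\mathcal E(f)+\mu(f^2)\le C\|f\|_*^2 .\tag{18}$$

Indeed, (L1) bounds $\sup_z\mu_z([-1,1]^d)$, so the upper bound follows from (13) with $R=1$. A failure of the lower bound would give $f_p$ with $\|f_p\|_2=1$ and $\mathcal E(f_p)+\mu(f_p^2)\to0$, contradicting Lemma 11.

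*Step 2: reduction to resolvents.* For a form $B$ equivalent to $\|\cdot\|_*^2$, let $B^{-1}$ be the operator on $L^2$ that maps $g$ to the solution $u\in H^m$ of $B(u,\cdot)=\langle g,\cdot\rangle_{L^2}$. Then $\|B^{-1}\|=\sup_f\|f\|_2^2/B(f)$. The resolvent identity shows that

$$B,B'\ge c\|\cdot\|_*^2\ \text{ and }\ |B-B'|\le\delta\|\cdot\|_*^2\quad\Longrightarrow\quad\|B^{-1}-B'^{-1}\|\le\delta/c^2 .\tag{19}$$

Let $\iota$ be the inclusion of $(H^m,A+V)$ in $L^2$, and let $Z$ be as in Section 2. For $t>0$,

$$(A\vee V)^{-1}=\iota\max(Z,1-Z)^{-1}\iota^*,\qquad(tA+V)^{-1}=\iota\,(t(1-Z)+Z)^{-1}\iota^* .$$

The closed span in $C[0,1]$ of the functions $x\mapsto(t(1-x)+x)^{-1}$ contains their $t$-derivatives at $t=1$. It therefore contains all polynomials, and so equals $C[0,1]$. Given $\eta>0$, there are thus finitely many $c_j\in\mathbb R$ and $t_j>0$, independent of $A$ and $V$, with

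$$\Big\|(A\vee V)^{-1}-\sum_jc_j(t_jA+V)^{-1}\Big\|\le\eta\|\iota\|^2 .$$

The norm $\|\iota\|$ is uniformly bounded for the pairs $(A_p,\mu)$ by (18), and for the pairs $(\mathcal E,V_v)$ with $v\in\mathcal V_\theta$ by Section 3.1. By (19), we may replace $A_p$ by $\mathcal E$ in the sum. Define

$$F_p=\sum_jc_j(t_j\mathcal E+\mu)^{-1}\ \text{ on }L^2(\mathbb T_L),\qquad F_v=\sum_jc_j(t_j\mathcal E+V_v)^{-1}\ \text{ on }L^2(\mathbb R^d).$$

Since $\eta$ is arbitrary, it remains to prove

$$\|F_p\|\to\sup_{v\in\mathcal V_\theta}\|F_v\|.\tag{20}$$

*Step 3: local convergence.* Let $F_{p,z}$ be the translate of $F_p$ defined with $\mu_z$. Suppose that $\mu_{z_p}\to v\in\mathcal V_\theta$, and that $g_p\to g$ weakly in $L^2$ with supports in a fixed cube. We claim that

$$\langle g_p,F_{p,z_p}g_p\rangle_{L^2}\to\langle g,F_vg\rangle_{L^2}.\tag{21}$$

Fix $t>0$ and let $u_p=(t\mathcal E+\mu_{z_p})^{-1}g_p$. By (18), these periodic functions are bounded in $H^m(\mathbb T_L)$ and hence in $L^\infty$. Multiplying by $\psi(\cdot/L)$, with $\psi=1$ near $0$, shows that a subsequence converges locally uniformly to some $u\in H^m(\mathbb R^d)$. For $\varphi\in C_c^\infty$ and large $p$,

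$$t\int_{\mathbb R^d}u_p\,\varphi_a+\mu_{z_p}(u_p\varphi)=\int g_p\varphi,\qquad\text{where }\widehat{\varphi_a}=a\hat\varphi .$$

The function $\varphi_a$ is a multiple of $(-\Delta)^m\varphi$. It is bounded and is $O(|x|^{-d-2m})$ at infinity, so it is integrable. Dominated convergence and vague convergence give $t\mathcal E(u,\varphi)+\int vu\varphi=\int g\varphi$. Thus $u=(t\mathcal E+V_v)^{-1}g$, whichever subsequence was taken. This proves (21).

Taking $g_p=g$ and using (L2), we get $\liminf\|F_p\|\ge\sup_v\|F_v\|$.

*Step 4: localization of the norm.* Complexify $L^2(\mathbb T_L)$. For $\zeta\in L^{-1}\mathbb Z^d$, let $U_\zeta$ be multiplication by $e^{2\pi i\zeta\cdot x}$. Conjugation by $U_\zeta$ fixes the form $\mu$ and translates the symbol $a$. Hence

$$\|U_\zeta F_pU_\zeta^*-F_p\|\le C|\zeta|.$$

For $|\zeta|\le1$ this follows from (2), (18) and (19). For $|\zeta|>1$ it holds because $\|F_p\|$ is bounded.

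For $L>2R$, let $M_z$ be multiplication by $\phi_R(\cdot-z)$ on $\mathbb T_L$. Expanding $\phi_R$ in a Fourier series gives

$$\int_{\mathbb T_L}M_zF_pM_z\,dz=\sum_\zeta\pi_\zeta\,U_\zeta F_pU_\zeta^*,\qquad\pi_\zeta=L^{-d}|\hat\phi_R(\zeta)|^2 .$$

By Parseval's identity, $\sum\pi_\zeta=1$ and $\sum\pi_\zeta|\zeta|^2\le C/R^2$. The integral therefore differs from $F_p$ by at most $C/R$ in norm. Since $\int M_z^2dz$ is the identity,

$$\|F_p\|\le\frac CR+\sup\big\{|\langle g,F_{p,z}g\rangle_{L^2}|:\ z\in\mathbb T_L,\ \|g\|_2=1,\ \operatorname{supp}g\subset[-R,R]^d\big\}.$$

Take near-maximizers $(z_p,g_p)$. By (L1), weak compactness and (21), $\limsup\|F_p\|\le C/R+\sup_v\|F_v\|$. Letting $R\to\infty$ proves (20). $\square$

## 7 CONCLUSION

For Matérn-type kernels on the torus, the cost of the Nyström approximation is set by the worst-sampled region and depends on $q$ and $s$ only through $q\log q/s$. Raising the level helps until $q$ is of order $s/\log s$. Far beyond that point, the subsampled spectral preconditioner is asymptotically the best preconditioner that its sample can support.

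The results are asymptotic in fixed dimension, and we do not obtain rates of convergence or a closed form for $\Phi$. Non-uniform densities, domains with boundary and the Gaussian kernel are not covered.
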